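# A Dichotomy for Modular Interpolation in Arrays with MaxDiff

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of arrays with maxdiff has quantifier-free interpolation over every index theory. We determine how far this modularity result extends to regular predicates, that is, to predicates that a finite automaton checks by reading, in index order, the equalities among the entries of some arrays. Arbitrary auxiliary sorts, symbols and axioms are allowed, provided they are conservative and independent of the index theory. We prove that a regular predicate can be added if and only if its syntactic monoid satisfies the identity $s^\omega t(su)^\omega=t(su)^\omega$. If the identity fails, every such extension loses interpolation over one fixed index theory, linear orders with a monotone function. This rules out mindiff, prefix equality and range copy. The predicates satisfying the identity are all definable in a single theory, which interpolates over every index theory. For the first-order ones, a fragment with decidable quantifier-free satisfiability suffices. The negative result does not exclude extensions designed for one particular index theory.

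## 1 Introduction

Model checkers use interpolants of infeasible traces as building blocks for invariants [10]. Quantifier-free interpolants are preferred, because a solver can process them again. For extensional arrays they need not exist [8]. They do exist once a function diff, returning an index where two arrays differ, is added to the language [2].

Ghilardi, Gianola and Kapur [5] let diff return the *largest* such index. They proved that the resulting theory $\mathcal{ARD}(T_I)$ has quantifier-free interpolation for *every* index theory $T_I$. This modularity is notable because arrays and indexes share a symbol, the order. With Naso they obtained an analogous result, and a polynomial reduction, for contiguous arrays [6]. Raya and Ringeissen [11] studied interpolation for pointwise relations on arrays, using witness functions $\mathrm{diff}_R$, over unordered indexes.

One would like to make more use of the order. Consider the motivating program of [5, Fig. 1], which copies $a$ into $b$ while a counter $I$ runs from $0$ to $N$. The formula given there,
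$$a=b\ \vee\ (N>\mathrm{diff}(a,b)\wedge \mathrm{diff}(a,b)\ge I),$$
holds in the reachable states, but it is not inductive: take $N=2$, $I=1$ and arrays differing at both $0$ and $1$. The natural inductive invariant says that $a$ and $b$ agree *below* $I$. It calls for prefix equality, or for a mindiff operation.

Can such operations be added? A counterexample in one signature would not settle this, since further symbols might restore interpolation, just as diff did. We therefore ask whether *any* extension containing a given predicate has modular interpolation, and we answer this for all regular predicates (Theorem 1). Call a regular predicate *absorbing* if its syntactic monoid satisfies $s^\omega t(su)^\omega=t(su)^\omega$.

- If a predicate is not absorbing, every conservative extension containing it fails to interpolate over linear orders with a fresh monotone function (Theorem 2). The extension may have any signature and may be undecidable. In particular, no auxiliary symbols make mindiff or prefix equality modular.
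- All absorbing predicates are definable in one theory, which interpolates over every index theory (Theorem 3). It adds operators for the last index at which a pattern of equalities occurs, and products in finite groups.
- For first-order predicates the groups are unnecessary, and quantifier-free satisfiability is decidable (Theorem 4).

Thus a first-order predicate can be added modularly exactly when it is definable without quantifiers from "last occurrence" operators, of which maxdiff is one.

These operators are ordered versions of the $\mathrm{diff}_R$ of [11], and we iterate them as in [13, 5]. Hiding a discrepancy from the finitely many terms of a candidate interpolant is a known technique; Hoenicke and Schindler [7] use it for the array property fragment. Limits on all interpolating extensions of a logic were studied by ten Cate and Comer [4] for fragments of first-order logic. We know of no earlier classification of array predicates by interpolation. We do not claim that the class of monoids is itself new.

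Section 2 recalls background and Section 3 states the dichotomy. Section 4 contains the algebra, Section 5 the negative result and Section 6 the positive one. Section 7 treats satisfiability and Section 8 concludes. One routine proof is in the Appendix.

## 2 Formal Preliminaries

*Interpolation.* A theory has *quantifier-free interpolation* if, whenever $A,B$ are quantifier-free and $A\wedge B$ is unsatisfiable, some quantifier-free $\theta$ over their common variables is entailed by $A$ and inconsistent with $B$. For universal theories this is equivalent to amalgamation [1].

*Index theories.* As in [5], an *index theory* is a one-sorted universal theory in a countable signature with the following properties:

- it extends the theory of linear orders with a constant $0$;
- it is stably infinite, and its quantifier-free satisfiability is decidable;
- it has *strong amalgamation*: two models whose intersection is a common substructure are both substructures of one model (see [3]).

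Let $\mathcal{MON}$ be the theory of linear orders with $0$ and a function $f$ such that $i\le j\to f(i)\le f(j)$. One may think of $f$ as a sorted lookup table. Its strong amalgamation is due to Lipparini [9]. The Appendix proves the following lemma in full.

**Lemma 1.** *$\mathcal{MON}$ is an index theory.*

*Arrays.* The signature $\Sigma$ has sorts ARRAY, INDEX, ELEM and symbols $\le,0,rd,wr,\mathrm{diff},\varepsilon,\bot$. The *standard structure* $\mathcal S$ has index set $\mathbb Q$ and a countably infinite set of elements. Its arrays are the functions that equal $\bot$ at all negative indexes and at all but finitely many indexes. Writing at a negative index has no effect, and $\varepsilon$ is constantly $\bot$. The term $\mathrm{diff}(a,b)$ is the largest index where $a,b$ differ, or $0$ if $a=b$. We put $|a|=\mathrm{diff}(a,\varepsilon)$. The theory $\mathcal{ARD}(T_I)$ of [5] consists of $T_I$ and of some universal $\Sigma$-sentences true in $\mathcal S$.

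*Monoids.* We write $1$ for the empty word and $|v|_x$ for the number of occurrences of the letter $x$ in $v$. In a finite monoid, $s^\omega$ is the idempotent power of $s$. We use the following standard facts (see [12]).

- The syntactic morphism of a language factors through every surjective morphism recognizing it.
- In a finite monoid every factor of a unit is a unit, and $1$ is the only idempotent unit.
- The syntactic monoid of a language definable in first-order logic with order is *aperiodic*, that is, it satisfies $s^\omega s=s^\omega$.

## 3 Regular Predicates on Arrays

The *column* of a tuple of arrays $\bar a=a_1,\dots,a_r$ at $i$ is $(a_1(i),\dots,a_r(i))$. Its *type* records which entries are equal to one another and which are equal to $\bot$. A column is *blank* if all its entries are $\bot$, and we identify the blank type with the empty word. Let $\Gamma_r$ be the finite set of non-blank types.

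In $\mathcal S$, the types of the columns of $\bar a$, read in increasing index order, form a word $\mathrm{word}(\bar a)\in\Gamma_r^*$. The word of $\bar a$ on an interval is defined likewise. A language $L\subseteq\Gamma_r^*$ defines the predicate
$$P_L(\bar a)\iff \mathrm{word}(\bar a)\in L .$$
We call the predicate regular, or first-order, if $L$ is.

**Definition 1.** Let $T$ be a theory whose signature contains $\Sigma$, a predicate symbol $P$, and possibly further sorts and symbols.

- $T$ is a *host* for $L$ if a quantifier-free $(\Sigma\cup\{P\})$-formula is $T$-satisfiable exactly when it is satisfiable in $\mathcal S$ with $P$ read as $P_L$.
- $T$ is *modular* if $T\cup T_I$ has quantifier-free interpolation for every index theory $T_I$. Here the symbols of $T_I$ other than $\le$ and $0$ are taken to be new to $T$.

Every host proves the array axioms of [5], since these are universal. Nothing is assumed about its auxiliary symbols.

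**Definition 2.** $L$ is *absorbing* if there is $N\ge1$ such that, for all letters $x$ and words $u,v$ with $|v|_x\ge N$,
$$ux^Nv\in L\iff uv\in L .$$

Lemma 2 will show that, for regular $L$, this is the identity of the introduction. Every pointwise predicate is absorbing, for instance "$c$ is the disjoint union of the partial maps $a$ and $b$". So is "$a$ and $b$ differ at an even number of indexes".

We expand $\mathcal S$ by two families of symbols.

- For $X\subseteq\Gamma_r$, the term $\mathrm{last}_X(\bar a)$ is the largest index at which the type of $\bar a$ is in $X$, or $0\,$ if there is none. Maxdiff is a special case.
- For a morphism $\mu$ from $\Gamma_r^*$ to a finite group and a group element $g$, the atom $\mathrm{prod}_{\mu,g}(\bar a,i)$ says that $\mu$ maps the word of $\bar a$ strictly above $i$ to $g$.

Let $\mathcal S_L$ be the expansion by the first family, and $\mathcal S_{LG}$ the expansion by both; the subscripts stand for "last" and "groups". Let $\mathcal{ARL}$ and $\mathcal{ARLG}$ be the sets of universal sentences true in these two structures. We write $\mathcal{ARL}(T_I)$ and $\mathcal{ARLG}(T_I)$ for their unions with $T_I$.

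The finite-support arrays over any model of $T_I$ form a model of both unions. Indeed, forgetting the extra symbols of $T_I$, every finitely generated substructure embeds into $\mathcal S_{LG}$.

For a letter $x$, put $\mathrm{last}_x^1(\bar a)=\mathrm{last}_{\{x\}}(\bar a)$. Put $\mathrm{last}_x^{j+1}(\bar a)=\mathrm{last}_x^j(\bar a')$, where $\bar a'$ results from writing $\bot$ at $\mathrm{last}^1_x(\bar a)$ in every array. This term denotes the $j$-th largest index of type $x$, or $0$ if there are fewer than $j$.

**Theorem 1.** *For a regular language $L\subseteq\Gamma_r^*$ the following are equivalent:*

1. *$L$ has a modular host;*
2. *$L$ has a host $T$ such that $T\cup\mathcal{MON}$ has quantifier-free interpolation;*
3. *$L$ is absorbing;*
4. *$P_L$ is definable in $\mathcal S_{LG}$ by a quantifier-free formula.*

*If $L$ is first-order, they are also equivalent to:*

5. *$P_L$ is definable in $\mathcal S_L$ by a quantifier-free formula.*

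### 3.1 Roadmap

The implication from 1 to 2 is Lemma 1, and that from 2 to 3 is Theorem 2. Lemma 3 derives 4 and 5 from 3. Finally, 4 and 5 imply 1 by Theorem 3, because adding an explicit quantifier-free definition of $P$ to $\mathcal{ARLG}$ gives a host and preserves interpolation.

For the negative direction, we use a non-absorbing predicate to write a formula that excludes a certain arrangement of columns inside a window with local endpoints. The monotone function forces the other formula to place that arrangement inside the same window. Auxiliary operations do not see the function, so they cannot locate the window.

For the positive direction, we interleave the columns of a model of $A$ with those of a model of $B$. Each side must tolerate the columns of the other. The last operators ensure that a column unknown to one side has a type which that side already has infinitely often higher up. Columns of such types can be added harmlessly, and we also use them to correct the group products.

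## 4 Absorbing Languages

In this section and the next, $L\subseteq\Gamma^*$ is regular, where $\Gamma=\Gamma_r$, and $\eta:\Gamma^*\to M$ is its syntactic morphism. For a word $\beta$, let $\eta_\beta:\Gamma^*\to M_\beta$ be the syntactic morphism of $L/\beta=\{w: w\beta\in L\}$. It factors through $\eta$.

A letter $x$ *recurs* in $\beta$ if $\eta(\gamma\beta)=\eta(\beta)$ for some word $\gamma$ containing $x$. The pair $(x,\beta)$ is *bad* if $x$ recurs in $\beta$ and $\eta_\beta(x)$ is not a unit.

Suppose that $L$ is absorbing with constant $N$. For $\Delta\subseteq\Gamma$, consider the left ideal
$$J_\Delta=\{\eta(v): |v|_x\ge N\text{ for all }x\in\Delta\}.$$
For $x\in\Delta$, absorption says that $\eta(x)^N$ fixes $J_\Delta$ pointwise. Hence
$$\text{left multiplication by }\eta(x)\text{ permutes }J_\Delta\qquad(x\in\Delta).\tag{1}$$

**Lemma 2.** *The following are equivalent: (a) $L$ is absorbing; (b) $s^\omega t(su)^\omega=t(su)^\omega$ for all $s,t,u\in M$; (c) there is no bad pair. In particular, absorption is decidable.*

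*Proof.* (a)⇒(b). Let $s=\eta(w)$ and let $\Delta$ be the set of letters of $w$. Then $t(su)^\omega\in J_\Delta$. By (1), $s^\omega$ acts on $J_\Delta$ as an idempotent permutation, hence as the identity.

(b)⇒(c). Let $\eta(\gamma\beta)=\eta(\beta)$ with $\gamma=\gamma_1x\gamma_2$. Then
$$\eta(\beta)=\eta(\gamma_1)\,\eta(x\gamma_2\gamma_1)^\omega\,\eta(x\gamma_2\beta).$$
So (b) gives $\eta(x)^\omega\eta(w\beta)=\eta(w\beta)$ for every word $w$. Therefore $\eta_\beta(x)^\omega=1$, and $\eta_\beta(x)$ is a unit.

(c)⇒(a). Put $N=(|M|+1)!$ and let $|v|_x\ge N$. Two suffixes of $v$ that begin with $x$ have the same image. Hence $v=w\gamma\beta$, where $\gamma$ contains $x$ and $\eta(\gamma\beta)=\eta(\beta)$. By (c), $\eta_\beta(x)$ is a unit, and its order divides $N$. Thus $ux^Nw\beta\in L$ iff $uw\beta\in L$. Since $\eta(w\beta)=\eta(v)$, this proves (a). ∎

**Lemma 3.** *If $L$ is absorbing, then $P_L$ is quantifier-free definable in $\mathcal S_{LG}$. If $M$ is also aperiodic, it is quantifier-free definable in $\mathcal S_L$.*

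*Proof.* Let $\mu_\Delta:\Gamma^*\to\mathrm{Sym}(J_\Delta)$ send each letter of $\Delta$ to its permutation (1), and every other letter to the identity. Given $\bar a$, let $k_1>\dots>k_n=0$ be the distinct values among $0$ and the terms $\mathrm{last}_x^j(\bar a)$, for $x\in\Gamma$ and $j\le N$. All columns above $k_1$ are blank. We use the following notation:

- $x_t$ is the type at $k_t$;
- $w_t$ is the word on $(k_{t+1},k_t)$;
- $v_t$ is the word on $[k_t,\infty)$;
- $\Delta_t$ is the set of letters occurring at least $N$ times among $x_1,\dots,x_t$.

Every letter of $w_t$ belongs to $\Delta_t$, and $\eta(v_t)\in J_{\Delta_t}$. Therefore
$$\eta(v_1)=\eta(x_1),\qquad \eta(v_{t+1})=\eta(x_{t+1})\cdot\mu_{\Delta_t}(w_t)\big(\eta(v_t)\big).$$
The permutation $\mu_{\Delta_t}(w_t)$ is determined by $x_t$ and by the prod-atoms for $\mu_{\Delta_t}$ at $k_t$ and $k_{t+1}$. So a fixed finite set of atoms determines $\eta(v_n)=\eta(\mathrm{word}(\bar a))$, and $P_L$ is a Boolean combination of these atoms. If $M$ is aperiodic, all the permutations (1) are trivial and no prod-atom is needed. ∎

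## 5 When Interpolation Cannot Be Restored

Assume now that $L$ is not absorbing. Among all bad pairs, fix $(x,\beta)$ with $|M_\beta|$ as large as possible, and put $K=L/\beta$.

A quantifier-free formula can write letters at finitely many indexes and test $P$ on the result. It has no direct control over the columns lying between these indexes. The next lemma shows that such tests nevertheless constrain those columns.

**Lemma 4.** *There is $R\ge2$ for which no words $s_0,\dots,s_R$ satisfy both of the following:*

- *$x$ occurs in each of $s_1,\dots,s_{R-1}$;*
- *for all $g_1,\dots,g_R\in\Gamma\cup\{1\}$,*
$$s_0\,g_1\,s_1\,g_2\cdots g_R\,s_R\in L\iff g_1g_2\cdots g_R\in K.\tag{2}$$

*Proof.* Put $n=|M|^2$. By Ramsey's theorem, choose $R$ so that every colouring of the pairs from $\{1,\dots,R\}$ with $|M|$ colours has a homogeneous set of size $n+2$.

Suppose that the words exist, and colour $i<j$ by $\eta(s_i\cdots s_{j-1})$. Let $i_0<\dots<i_{n+1}$ be homogeneous. Their colour $m$ is idempotent. Put
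$$u=s_0\cdots s_{i_0-1},\qquad s=s_{i_0}\cdots s_{i_1-1},\qquad v=s_{i_{n+1}}\cdots s_R .$$
Then $\eta(s)=m$ and $s$ contains $x$.

For a word $w=y_1\cdots y_t$, let $\sigma(w)=s\,y_1\,s\cdots y_t\,s$, with $\sigma(1)=s$. If $t\le n$, apply (2) with $g_{i_1}=y_1,\dots,g_{i_t}=y_t$ and all other $g_i$ empty. This gives
$$w\in K\iff u\,\sigma(w)\,s\,v\in L.\tag{3}$$
Both sides of (3) depend only on the pair $(\eta(w),\eta(\sigma(w)))$. This pair is a monoid morphism into $M\times mMm$, so each of its values is attained by a word of length less than $n$. Hence (3) holds for all $w$.

Put $\beta'=sv$. Since $\eta(ssv)=\eta(sv)$, every letter of $s$ recurs in $\beta'$. Let $m'=\eta_{\beta'}(s)$, which is idempotent. By (3), the morphism
$$w\mapsto\eta_{\beta'}(\sigma(w))\in m'M_{\beta'}m'$$
recognizes $K$. There are two cases.

If $m'\ne1$, then $1\notin m'M_{\beta'}m'$, and so $|M_\beta|\le|m'M_{\beta'}m'|<|M_{\beta'}|$. Moreover $m'$ is not a unit, so some letter $y$ of $s$ is not mapped to a unit by $\eta_{\beta'}$. Then $(y,\beta')$ is a bad pair, contrary to the maximality of $|M_\beta|$.

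If $m'=1$, the displayed morphism is $\eta_{\beta'}$ itself, so $\eta_\beta$ factors through $\eta_{\beta'}$. The element $\eta_{\beta'}(x)$ is a factor of $m'=1$, hence a unit. Then $\eta_\beta(x)$ is a unit too, although $(x,\beta)$ is bad. ∎

**Theorem 2.** *If $L$ is regular and not absorbing, and $T$ is any host for $L$, then $T\cup\mathcal{MON}$ does not have quantifier-free interpolation.*

*Proof.* Take $R$ from Lemma 4.

*The formulae.* The common variables are an $r$-tuple $\bar d$ of arrays and indexes $z_1,\dots,z_{2R-1}$. The variables local to $A$ are an $r$-tuple $\bar c$ of arrays, indexes $p_1,\dots,p_R$ and elements $e_1,\dots,e_r$. Those local to $B$ are indexes $k_1,\dots,k_{R-1}$.

For each type, including the blank one, fix a column of that type with entries among $\bot,e_1,\dots,e_r$. For $\bar g\in(\Gamma\cup\{1\})^R$, let $\bar c[\bar g]$ be the tuple of terms obtained from $\bar c$ by writing the column for $g_j$ at $p_j$, for every $j$. Let $A_0(\bar d,\bar c,\bar p,\bar e)$ be the conjunction of:

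- $0<p_1<\dots<p_R$, and pairwise distinctness of $\bot,e_1,\dots,e_r$;
- $\mathrm{diff}(c_i,d_i)\le p_1$ for $i=1,\dots,r$;
- for every $\bar g$, the literal $P(\bar c[\bar g])$ if $g_1\cdots g_R\in K$, and $\neg P(\bar c[\bar g])$ otherwise.

Let $B_0(\bar d,\bar k)$ say that $\bar d$ has type $x$ at each $k_j$. Put
$$A=A_0\wedge\bigwedge_{j\le R}f(p_j)=z_{2j-1},\qquad B=B_0\wedge z_1<\dots<z_{2R-1}\wedge\bigwedge_{j<R}f(k_j)=z_{2j}.$$

*They are inconsistent.* By monotonicity, $A\wedge B$ implies $p_j<k_j<p_{j+1}$ for all $j<R$. Suppose that $A_0$, $B_0$ and these inequalities hold in $\mathcal S$. The indexes $p_j$ cut the word of $\bar c$ into pieces $s_0,\dots,s_R$, omitting the columns at the $p_j$ themselves. These pieces satisfy (2). Since $\bar c$ agrees with $\bar d$ above $p_1$, the letter $x$ occurs in each of $s_1,\dots,s_{R-1}$. This contradicts Lemma 4.

So $A_0$, $B_0$ and the inequalities are unsatisfiable in $\mathcal S$, and therefore in the host $T$.

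*Many windows.* Let $\Phi_n$ be the conjunction of $z_1<\dots<z_{2R-1}$, of
$$A_0(\bar d,\bar c^{\,t},\bar p^{\,t},\bar e)\wedge B_0(\bar d,\bar k^t)\qquad(t=1,\dots,n),$$
and of the statement that the list $\bar p^{\,1},\bar k^1,\dots,\bar p^{\,n},\bar k^n$ is strictly increasing.

We show that $\Phi_n$ is satisfiable in $\mathcal S$. Choose $\gamma$ containing $x$ with $\eta(\gamma\beta)=\eta(\beta)$. Let $\bar d$ spell $\gamma^{nR}\beta$ on positive indexes, and split the copies of $\gamma$ into $n$ consecutive groups of $R$. Place $\bar p^{\,t}$ on positive indexes in the blank stretch just before group $t$. Place $\bar k^t$ on columns of type $x$ within that group. Let $\bar c^{\,t}$ equal $\bar d$ above $p^t_1$ and be blank elsewhere.

Then $\bar c^{\,t}[\bar g]$ spells $g_1\cdots g_R\gamma^j\beta$ for some $j$. This word is in $L$ exactly when $g_1\cdots g_R\in K$, as required. Since $T$ is a host, $\Phi_n$ is satisfied in some model of $T$.

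*There is no interpolant.* Suppose that $\theta(\bar d,\bar z)$ is an interpolant, and that it has $q$ occurrences of $f$. For each occurrence $f(\tau)$, replace the maximal subterms of $\tau$ headed by $f$ with variables from $\bar z$, in all possible ways. This gives a set $U$ of at most $q(2R)^q$ terms over $\bar d,\bar z$, none of which contains $f$.

Take $n>q(2R)^q$ and a model $\mathcal M$ of $T$ with an assignment satisfying $\Phi_n$. The $n$ windows $[p_1^t,k^t_{R-1}]$ are disjoint. So one of them, say the $t$-th, contains the value of no term of $U$.

Define monotone step functions $f_A,f_B$ on the indexes of $\mathcal M$, with values among $\bar z$, such that
$$f_A(p^t_j)=z_{2j-1},\qquad f_B(k^t_j)=z_{2j}.$$
Let both equal $z_1$ below the window and $z_{2R-1}$ above it. Then $(\mathcal M,f_A)$ and $(\mathcal M,f_B)$ are models of $T\cup\mathcal{MON}$. With the same values for $\bar d,\bar z$, the first satisfies $A$ and the second satisfies $B$.

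By induction, every subterm of $\theta$ has the same value in both models. Indeed, an argument of $f$ always has the value of a term of $U$, and there $f_A$ and $f_B$ agree. So $\theta$ has the same truth value in both models, which is impossible for an interpolant. ∎

**Corollary 1.** *Expand $\mathcal S$ by any one of the following:*

- *$\mathrm{mindiff}(a,b)$, the least index where distinct arrays $a,b$ differ;*
- *$\mathrm{pre}(a,b,i)$, saying that $a,b$ agree below $i$;*
- *$\mathrm{copy}(b,a,i,j)$, the result of overwriting $b$ with $a$ on $[i,j]$.*

*Let $T$ be a theory, in any larger signature not containing $f$, under which exactly the same quantifier-free formulae of the expansion are satisfiable. Then $T\cup\mathcal{MON}$ does not have quantifier-free interpolation.*

*Proof.* For a pair of arrays $(b,a)$, let $y$ be the type in which only $b$ differs from $\bot$, and $x$ the type in which only $a$ does. The language $L=y^+x^*$ is not absorbing, since $yx^N\in L$ and $x^Nyx^N\notin L$. The predicate $P_L(b,a)$ is the conjunction of $b\ne\varepsilon$ with any one of
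$$a=\varepsilon\vee\mathrm{mindiff}(a,\varepsilon)>|b|,\qquad \mathrm{pre}(a,\varepsilon,|b|)\wedge rd(a,|b|)=\bot,\qquad \mathrm{copy}(\varepsilon,a,0,|b|)=\varepsilon .$$
Adding this definition turns $T$ into a host and does not affect interpolation. Apply Theorem 2. ∎

## 6 Amalgamation

**Theorem 3.** *For every index theory $T_I$, both $\mathcal{ARL}(T_I)$ and $\mathcal{ARLG}(T_I)$ have quantifier-free interpolation, and hence amalgamation.*

*Proof.* We treat $\mathcal{ARLG}(T_I)$. For $\mathcal{ARL}(T_I)$, take all groups below to be trivial and omit the prod-atoms. We assume that $A$ and $B$ have no interpolant and show that $A\wedge B$ is satisfiable.

**Step 0: two models.** By compactness, $B$ is consistent with the set of quantifier-free consequences of $A$ over the common variables. Let $\mathcal M_2$ be a countable model of $B$ and of this set. The quantifier-free type of the common variables in $\mathcal M_2$ is consistent with $A$, so it is realized in a countable model $\mathcal M_1$ of $A$. The common variables generate isomorphic substructures. We identify them, and assume that the resulting structure $\mathcal N$ is $\mathcal M_1\cap\mathcal M_2$.

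Let $\mathcal I$ be a countable strong amalgam of the index structures of $\mathcal M_1$ and $\mathcal M_2$. We regard $\mathcal I$ as a subset of $\mathbb Q$, respecting order and $0$. We regard the union of the two element sets as a subset of the elements of $\mathcal S$, respecting $\bot$.

Name the values of all subterms of $A$ in $\mathcal M_1$, and of $B$ in $\mathcal M_2$. We will keep the named indexes and elements, so that literals about them alone remain true. It then suffices to find arrays satisfying two finite sets of literals, again called $A$ and $B$, which are true in $\mathcal M_1$ and $\mathcal M_2$ respectively and have the forms
$$a=\varepsilon,\quad a=wr(a',i,e),\quad rd(a,i)=e,\quad \mathrm{last}_X(\dots)=i,\quad \mathrm{prod}_{\mu,g}(\dots,i).$$
Here a disequality of arrays is replaced by two reads at their diff. A negated prod-atom is replaced by the atom with the correct value of $g$.

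Let $\bar c$ list $\varepsilon$ and the named arrays that lie in $\mathcal N$. Let $\bar a$ extend $\bar c$ by the other arrays of $A$, and $\bar b$ by the other arrays of $B$. Let $\bar d$ list all these arrays once. Their alphabets of non-blank types are $\Gamma_c,\Gamma_a,\Gamma_b,\Gamma_d$, regarded as disjoint. Restriction to a subtuple, erasing the letters that become blank, is a morphism. We write it $w|_a$, $w|_b$ or $w|_c$.

**Step 1: frequent letters.** Each $y\in\Gamma_a$ has a *sequence* $\mathrm{last}^1_y(\bar a),\mathrm{last}^2_y(\bar a),\dots$ in $\mathcal M_1$. Letters of $\Gamma_b$ have sequences in $\mathcal M_2$, and letters of $\Gamma_c$ in $\mathcal N$. The following facts are universal and true in $\mathcal S_L$, so they hold in these models:

- a sequence decreases strictly until it reaches $0$, and then stays there;
- its positive terms are indexes of type $y$;
- an index of type $y$ above its $j$-th term is an earlier term.

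Call $y$ *frequent* if its sequence never reaches $0$. In that case the sequence has a real infimum $\delta_y$. Choose $\rho>0$ so small that the distinct intervals $(\delta_y,\delta_y+\rho)$ are disjoint, and that each of them contains

- no named index;
- no first term of a sequence;
- no term of a sequence other than those of frequent letters with infimum $\delta_y$.

Let $I$ consist of $0$, the named indexes, and all terms of sequences lying outside these intervals. This set is finite. Put
$$I_A=I\cap\mathcal M_1,\qquad I_B=I\cap\mathcal M_2,\qquad C=I\cap\mathcal N=I_A\cap I_B .$$

For frequent $y$, let $\mathrm{top}(y)$ be the least point of $I$ above $\delta_y$. The terms of its sequence outside $I$ all lie in the gap of $I$ just below $\mathrm{top}(y)$. This gap therefore contains infinitely many points of $\mathcal I$.

Put $\mathrm{top}(y)=0$ for the other letters of $\Gamma_a,\Gamma_b,\Gamma_c$, and $\mathrm{top}(1)=\infty$. For $z\in\Gamma_d$, put $\mathrm{top}(z)=\min(\mathrm{top}(z|_a),\mathrm{top}(z|_b))$. A type $y$ is *free at* $q$ if $0<q<\mathrm{top}(y)$.

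Let $x\in\Gamma_c$ be frequent. The terms of its sequence lie in $\mathcal N$, so $\bar d$ has a column at each of them. Choose a letter $\lambda(x)\in\Gamma_d$ that is the type of infinitely many of these columns. Then $\lambda(x)|_c=x$. By the three facts above, the sequences of $\lambda(x)|_a$ and $\lambda(x)|_b$ are infinite subsequences of that of $x$. Hence
$$\mathrm{top}(\lambda(x)|_a)=\mathrm{top}(\lambda(x)|_b)=\mathrm{top}(x).\tag{4}$$
Put $\lambda(x)=1$ if $x$ is not frequent, and extend $\lambda$ to a morphism. For a word $w$ over $\Gamma_a$ or $\Gamma_b$, write $\Lambda(w)=\lambda(w|_c)$.

Each prod-literal of $A$ gives a morphism from $\Gamma_a^*$ to a finite group. Let $h_A:\Gamma_a^*\to G_A$ be the product of these morphisms, and define $h_B:\Gamma_b^*\to G_B$ likewise. Let $E\ge1$ be a common exponent of $G_A$ and $G_B$. Finally, define $\nu:\Gamma_c^*\to G_B$ by $\nu(w)=h_B(\lambda(w)|_b)$.

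**Step 2: standard copies.** Take a quantifier-free formula in the signature of $\mathcal{ARLG}$ that is true in $\mathcal M_1$. Together with the order type of its indexes and $0$, and the equality type of its elements and $\bot$, it is satisfiable in $\mathcal S_{LG}$; otherwise its negation would be an axiom. After applying an automorphism of $\mathcal S_{LG}$, it is satisfied with the *same* indexes and elements.

So there is a tuple $\bar a'$ of standard arrays that satisfies $A$ and agrees with $\bar a$ on:

- the columns at the points of $I_A$;
- the first $|I|+1$ terms of the sequences of all letters of $\Gamma_a$ and $\Gamma_c$;
- the atoms $\mathrm{prod}_{\nu,g}(\bar c,k)$ for $k\in C$.

Among the first $|I|+1$ terms of a sequence, some term is $0$ or lies outside $I$. The second condition therefore gives:

**(F1)** The type of every non-blank column of $\bar a'$ outside $I_A$ is free at its index.

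**(F2)** For every non-blank column of $\bar a'$ outside $C$, the restriction of its type to $\bar c$ is free at its index.

Choose $\bar b'$ in the same way, with the same $\nu$. Now move slightly the non-blank columns of $\bar a'$ outside $I_A$, and those of $\bar b'$ outside $I_B$, so that they avoid $I$ and each other. This preserves (F1), (F2), the literals, and the first and third conditions above. The second condition is no longer needed.

We will use the following observation, and its analogue for $B$.

**(F3)** Fill some blank positions of $\bar a'$ outside $I_A$ with columns whose types are free at those positions. Then all literals of $A$ other than prod-literals remain true.

To see this, let a non-blank type $y$ be added at $q$. Reads at named indexes do not change. The letter $y$ is frequent, so it occurs at infinitely many indexes of $\mathcal M_1$. It therefore satisfies the equalities required by $a=\varepsilon$, and those required by $a=wr(a',i,e)$ away from $i$. Finally, suppose that $\mathrm{last}_X(\dots)=i$ is in $A$ and that $y$ restricts to a type in $X$. Then $i$ bounds the sequence of $y$ from above. As $i\in I$, we get $i\ge\mathrm{top}(y)>q$, so the literal is unaffected.

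**Step 3: merging the copies.** Let $Q_A$ be the set of positive indexes outside $C$ that belong to $I_A$ or carry a non-blank column of $\bar a'$. Define $Q_B$ likewise. These two sets are disjoint. For $q\ge0$, let $q^+$ be the least point of $C$ above $q$, or $\infty$ if there is none.

For $q\in Q_A$, let $y_q$ be the type of $\bar a'$ at $q$, and let $w_q$ be the word of $\bar a'$ on $(q,q^+)$. For $q\in Q_B$, define $y_q$ and $w_q$ from $\bar b'$. For $k\in C$ with $k\ge0$, let $w_k$ and $w'_k$ be the words of $\bar a'$ and of $\bar b'$ on $(k,k^+)$.

We build a standard tuple $\bar d'$ as follows.

- At each $k\in C$ with $k\ge 0$, put the column of $\bar d$ at $k$. Just above it, lay out the word $\Lambda(w_k)$.
- At each $q\in Q_A$, put the column of $\bar a'$, completed so that its $\bar b$-part has type $\Lambda(y_q)|_b$. This is possible because, by (F2), that type restricts to $y_q|_c$ on $\bar c$. Treat $Q_B$ symmetrically.
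- Surround the column at each $q\in Q_A\cup Q_B$ by two words, forming the *block*
$$\Lambda(y_qw_q)^{E-1}\ \cdot\ (\text{column at }q)\ \cdot\ \Lambda(w_q).$$

The added words are laid out on fresh positive indexes, in sufficiently small disjoint neighbourhoods of these points. All other columns are blank.

Every letter laid out near $q$ or $k$ has the form $\lambda(x)$, where $x$ is the $\bar c$-type of a column of $\bar a'$ or $\bar b'$ outside $C$, at an index that is at least $q$ or $k$. By (F2) and (4), this letter is free where it is placed. For the same reason, the types used to complete the columns at $Q_A$ and $Q_B$ are free. By (F3), $\bar d'$ satisfies all literals of $A$ and $B$ other than prod-literals. Using (F1) as well, we obtain:

**(F4)** The type of every non-blank column of $\bar d'$ outside $I$ is free at its index.

We now check the prod-literals of $A$. Evaluate words over $\Gamma_d$ by $w\mapsto h_A(w|_a)$, and let $\ell(w)$ denote the value of $\Lambda(w)$. A block at $q\in Q_B$ has value
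$$\ell(y_qw_q)^{-1}\,\ell(y_q)\,\ell(w_q)=1 .$$
A block at $q\in Q_A$ has value
$$\ell(y_qw_q)^{-1}\,h_A(y_q)\,\ell(w_q).$$

Let $q$ be a point of $Q_A$, or a non-negative point of $C$. The values of the blocks at the points of $(q,q^+)$ telescope, and their product is $\ell(w_q)^{-1}h_A(w_q)$. These blocks are preceded by $\Lambda(w_q)$. So the word of $\bar d'$ on $(q,q^+)$ has value $h_A(w_q)$, exactly as in $\bar a'$. The $\bar a$-columns at $C$ are also unchanged. Hence the value of the word above any point of $I_A$ is unchanged, and the prod-literals of $A$ hold.

For $B$, the same calculation with $h_B$ applies to the intervals $(q,q^+)$ with $q\in Q_B$. On an interval $(k,k^+)$ with $k\in C$, it gives the value
$$\nu(w_k|_c)\;\nu(w'_k|_c)^{-1}\;h_B(w'_k).$$
The $\bar c$-parts of $\bar a'$ and $\bar b'$ have the same columns at $C$, and the same $\nu$-values above each point of $C$. Therefore $\nu(w_k|_c)=\nu(w'_k|_c)$, and the value is $h_B(w'_k)$. Thus $\bar d'$ satisfies both $A$ and $B$ in $\mathcal S_{LG}$.

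**Step 4: returning to the index theory.** The tuple $\bar d'$ may use rational indexes outside $\mathcal I$. We show that these can be kept out of reach of all terms.

Fix $D\ge1$. For each $z\in\Gamma_d$ with $\mathrm{top}(z)>0$, insert the factor $z^{ED}$ on fresh indexes in the gap of $I$ just below $\mathrm{top}(z)$. This changes no group value. By (F3) it preserves the other literals, and it also preserves (F4).

Each of these gaps contains infinitely many points of $\mathcal I$. So an automorphism of $\mathbb Q$ fixing $I$ moves all non-blank columns in these gaps onto points of $\mathcal I$. By (F4), columns of type $z$ at or above $\mathrm{top}(z)$ lie in $I$. We conclude that, for every $D$, some standard tuple $\bar d'$ satisfies $A$, $B$ and
$$\mathrm{last}^j_z(\bar d')\in\mathcal I\qquad(z\in\Gamma_d,\ j\le D).$$

Expand $\mathcal S_{LG}$ by a unary predicate for $\mathcal I$, and by the $T_I$-structure on this set. By compactness, some elementary extension contains a tuple $\bar d''$ that satisfies $A$ and $B$, with every $\mathrm{last}^j_z(\bar d'')$ in the extension $\mathcal I'$ of $\mathcal I$.

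In this extension, keep the indexes of $\mathcal I'$, all elements, and the arrays obtained from $\bar d''$ by finitely many writes at indexes of $\mathcal I'$. These sets are closed under the last operators. Indeed, suppose that a tuple is obtained using $n$ writes in all. Then the value of $\mathrm{last}_X$ on it is $0$, a written index, or some $\mathrm{last}_z^j(\bar d'')$ with $j\le n+1$; this is a universal fact about $\mathcal S_L$.

We have thus selected a substructure, which satisfies the universal theory $\mathcal{ARLG}$. Its index structure $\mathcal I'$ is a model of $T_I$ extending $\mathcal I$. It is therefore a model of $\mathcal{ARLG}(T_I)$ in which $A\wedge B$ holds. ∎

This completes the proof of Theorem 1.

## 7 Satisfiability

For first-order predicates, the modular host can be chosen effective.

**Theorem 4.** *For every index theory $T_I$, quantifier-free satisfiability in $\mathcal{ARL}(T_I)$ is decidable and interpolants are computable.*

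*Proof.* Flatten the formula and split it into conjunctions of literals. Replace each array disequality by two distinct reads at a fresh index. Write a resulting conjunction as $\varphi_I\wedge\varphi$, where $\varphi_I$ collects the $T_I$-literals. We claim that it is satisfiable iff there is an order type $\tau$ of its index variables and $0$ such that:

1. $\varphi_I\wedge\tau$ is $T_I$-satisfiable;
2. $\varphi\wedge\tau$ is satisfiable in $\mathcal S_L$ by arrays that are blank outside the values of the index variables and $0$.

Given a model, let $\tau$ be the order type it realizes. Then $\varphi\wedge\tau$ is satisfiable in $\mathcal S_L$, by the definition of $\mathcal{ARL}$. Erasing the columns at unnamed indexes preserves array equalities, reads, writes and equations $\mathrm{last}_X(\dots)=i$. So both conditions hold. Conversely, the arrays given by 2 can be transferred to the finite-support model over a $T_I$-model given by 1.

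There are finitely many order types. Condition 1 is decidable, and condition 2 is a finite search over equality patterns. Interpolants exist by Theorem 3, and can be found by enumerating candidates and testing them. ∎

## 8 Conclusions and Further Work

We have classified the regular predicates that can be added to arrays with maxdiff without losing modular interpolation. They are exactly the absorbing ones, and all of them can be added at once. For every other regular predicate, no auxiliary symbols help, and the single index theory $\mathcal{MON}$ witnesses the failure.

The classification has two restrictions. First, it concerns extensions that work for all index theories. It does not exclude an extension tailored to difference logic or linear arithmetic, or one whose operations inspect the extra symbols of the index theory. Second, our predicates see only the equalities within each column. Predicates that compare entries at different indexes, or take element parameters, are not classified. The contiguous arrays of [6] have a different write operation and are not hosts in our sense.

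We have proved decidability only for the theory without group products. Whether quantifier-free satisfiability in $\mathcal{ARLG}(T_I)$ is decidable for every index theory remains open.

## References

1. P. D. Bacsich. Amalgamation properties and interpolation theorems for equational theories. *Algebra Universalis* 5:45–55, 1975.
2. R. Bruttomesso, S. Ghilardi, S. Ranise. Quantifier-free interpolation of a theory of arrays. *Logical Methods in Computer Science* 8(2), 2012.
3. R. Bruttomesso, S. Ghilardi, S. Ranise. Quantifier-free interpolation in combinations of equality interpolating theories. *ACM Trans. Comput. Log.* 15(1), 2014.
4. B. ten Cate, J. Comer. Craig interpolation for decidable first-order fragments. arXiv:2310.08689, 2023.
5. S. Ghilardi, A. Gianola, D. Kapur. Interpolation and amalgamation for arrays with MaxDiff (extended version). arXiv:2010.07082, 2020.
6. S. Ghilardi, A. Gianola, D. Kapur, C. Naso. General interpolation and strong amalgamation for contiguous arrays. arXiv:2204.11771, 2022.
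7. J. Hoenicke, T. Schindler. Interpolation and the array property fragment. arXiv:1904.11381, 2019.
8. D. Kapur, R. Majumdar, C. G. Zarba. Interpolation for data structures. In *Proc. of SIGSOFT-FSE*, pages 105–116, 2006.
9. P. Lipparini. Linearly ordered sets with only one operator have the amalgamation property. *Ann. Pure Appl. Logic* 172, 2021.
10. K. L. McMillan. Interpolation and SAT-based model checking. In *Proc. of CAV*, LNCS 2725, pages 1–13, 2003.
11. R. Raya, C. Ringeissen. Towards quantifier-free interpolation in array languages with unbounded data specifications. arXiv:2607.05126, 2026.
12. H. Straubing. *Finite Automata, Formal Logic, and Circuit Complexity*. Birkhäuser, 1994.
13. N. Totla, T. Wies. Complete instantiation-based interpolation. *J. Autom. Reasoning* 57(1):37–65, 2016.

## A Appendix

**Proof of Lemma 1.** The theory is universal. It is stably infinite, because new points fixed by $f$ can be added on top of any model. A monotone partial map of a finite chain into itself extends to a monotone total map. So a satisfiable conjunction of flat literals has a model consisting of the values of its variables and $0$, which gives decidability.

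For strong amalgamation, let $\mathcal M_1\cap\mathcal M_2=\mathcal N$. Define the *position* of $a\in\mathcal M_1\cup\mathcal M_2$ to be $a$ itself if $a\in\mathcal N$, and otherwise the cut of $\mathcal N$ that $a$ fills. Positions are linearly ordered. The *code* of $a$ is the sequence of positions of $a,f(a),f(f(a)),\dots$.

Order $\mathcal M_1\cup\mathcal M_2$ lexicographically by codes. Distinct points with equal codes lie outside $\mathcal N$. Among them, put the points of $\mathcal M_1$ first, and keep the given order on each side. Since $f$ is monotone on $\mathcal M_1$ and on $\mathcal M_2$, this linear order extends both given orders.

It remains to show that $f(a)\le f(b)$ when $a<b$ lie outside $\mathcal N$ and on different sides. There are three cases.

- If $a$ and $b$ fill different cuts, some $n\in\mathcal N$ separates them, and $f(a)\le f(n)\le f(b)$.
- If they fill the same cut but have different codes, then the code of $f(a)$ is smaller than that of $f(b)$.
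- If their codes are equal, then $a\in\mathcal M_1$ and $b\in\mathcal M_2$. The points $f(a)$ and $f(b)$ have equal codes. Either they coincide in $\mathcal N$, or both lie outside $\mathcal N$ and $f(a)<f(b)$. ∎
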